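# Agnostic Learning from Intolerant Natural Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets and Kolokolova [4] obtain agnostic learning algorithms from *tolerant* natural properties, which reject every function close to an easy one. We ask what can be obtained from a natural property with no tolerance at all, and determine the exact answer for relativizing arguments. Suppose that a BPP-natural property is useful against circuits of size $\alpha2^n/n$, for a constant $0<\alpha<1$.

- Circuits are then agnostically learnable in polynomial time, with membership queries over the uniform distribution, to error $c\cdot\mathsf{opt}+\epsilon$ for every $c>1/(1-\sqrt{1-\alpha})$. For squared loss, every factor above $1/\alpha$ is achievable. There is also a natural property with tolerance $\tau<1/2$ whenever $4\tau(1-\tau)<\alpha$.
- Relative to an oracle, all three constants are optimal, and usefulness $o(2^n/n)$ gives no constant factor at all.

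**Keywords and phrases** agnostic learning, natural proofs, tolerance, MCSP, common randomness, hypercontractivity

## 1 Introduction

Natural proofs of circuit lower bounds [23] can be turned into learning algorithms [3]. In [4], this connection was extended to agnostic learning, where the target function is only close to a small circuit. The extension uses two parameters of a natural property. Its *usefulness* is the circuit size that it rules out, and its *tolerance* is the fraction of errors that such a circuit may make. Together they bound the *weakness* of the learner, which is the factor by which its error exceeds that of the best small circuit.

In [4], usefulness and tolerance are separate resources. We ask: **can usefulness be exchanged for tolerance, and at what rate?**

One way to make the exchange is to store the errors in the circuit. Correcting a $\tau$ fraction of a truth table takes about $H(\tau)2^n/n$ gates, where $H$ is the binary entropy function. So usefulness $\alpha2^n/n$ gives tolerance $H^{-1}(\alpha)$, and the reduction of [4] then gives logarithmic weakness. We show that both bounds can be improved, and find the best possible ones. Define

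$$\tau^*(\alpha)=\frac{1-\sqrt{1-\alpha}}{2},\qquad c^*(\alpha)=\frac1{2\tau^*(\alpha)}=\frac{1}{1-\sqrt{1-\alpha}}.$$

Thus $\tau^*(\alpha)$ is the smaller root of $4\tau(1-\tau)=\alpha$.

▶ **Theorem 1** (Agnostic learning without tolerance). *Let $0<\alpha<1$, and suppose that some BPP-natural property is useful against circuits of size $\alpha2^n/n$. Then circuits have*

1. *a polynomial-time regression algorithm with ratio $K$, for every constant $K>1/\alpha$, and*
2. *a polynomial-time agnostic learning algorithm with weakness $c$, for every constant $c>c^*(\alpha)$.*

*Both algorithms use membership queries and work over the uniform distribution.*

▶ **Theorem 2** (Tolerance from usefulness). *Under the same assumption, for every constant $\tau<\tau^*(\alpha)$ there is a BPP-natural property with $\tau$-tolerant $2^{\Omega(n)}$-usefulness.*

For example, $\alpha=3/4$ gives any weakness above $2$ and any tolerance below $1/4$. For small $\alpha$, the tolerance is about $\alpha/4$, whereas storing the errors gives about $\alpha/\log(1/\alpha)$.

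Both proofs relativize, and no relativizing proof gives better constants.

▶ **Theorem 3** (Optimality). *Let $0\le\alpha<1$ and $u(n)\le(\alpha+o(1))2^n/n$. Relative to some oracle, there is a P-natural property useful against size $u$, and yet*

1. *no BPP-natural property has constant tolerance $\tau>\tau^*(\alpha)$, even against size $2n^2$;*
2. *circuits have no polynomial-time agnostic learner with constant weakness $c<c^*(\alpha)$, and no polynomial-time regression algorithm with constant ratio $K<1/\alpha$.*

*For $\alpha=0$, both $c^*(\alpha)$ and $1/\alpha$ are read as $\infty$.*

The case $\alpha=0$ shows that a relativizing proof of Theorem 1 needs the near-maximal usefulness assumed there. All algorithms in this paper are uniform, and Theorem 3 makes no claim about algorithms with advice.

Like the ideal-case theorem of [4], Theorem 1 is best read as a reduction, since its hypothesis fails if one-way functions exist. It is shown in [4] that an algorithm for MACSP, the tolerant version of the Minimum Circuit Size Problem (MCSP), gives a learner with some constant weakness. For us, MCSP itself suffices, even when it is solved only approximately. Almost all functions need $(1-o(1))2^n/n$ gates [24], so an $A$-approximation of circuit size gives a natural property for every $\alpha<1/A$. This yields the following.

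▶ **Corollary 4.** *If the circuit size of a given truth table can be approximated within a constant factor $A\geq1$ in randomized polynomial time, then circuits are agnostically learnable with any weakness above $A+\sqrt{A^2-A}$. In particular, $\mathrm{MCSP}\in\mathsf{BPP}$ gives every weakness above $1$.*

### 1.1 Our approach

Suppose that the target $f$ is close to a small circuit $h$. To use an intolerant property, we must derive from $f$ a truth table of length $L$ that is *exactly* easy. A circuit for this table can contain $h$, along with about $\alpha L$ further bits of information. The table must also look random when the values of $f$ are unpredictable.

This is a communication problem. Alice holds $f$, and Bob holds $h$. Alice extracts $L$ random bits from $f$, and Bob must recover them from a message of $\alpha L$ bits. When $f$ is uniform and $h$ is a $\tau$-noisy copy of it, the best rate is known to be $4\tau(1-\tau)$ [1, 11]. We show that this rate governs natural proofs as well: protocols give learning algorithms, and communication lower bounds give oracles. In short:

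> A natural proof within a constant factor of the Shannon bound yields learning within a constant factor of the optimal error.

### 1.2 Our techniques

We keep the Nisan–Wigderson (NW) generator [20] used in [3, 4], but replace the amplification step by an extractor whose output can be recovered from a short hint. The protocols for uniform strings do not suffice here. Our errors are adversarial, and the values of $f$ may be almost completely predictable by a hypothesis that is too large for Bob to store.

The extractor therefore adds up values of $f$ in groups, and reduces the sums modulo a constant. This makes the unknown means irrelevant. It then simulates a very noisy channel on the residues, using shared randomness. The entropy of the output is proportional to the *variance* of the sums. The length of the hint is proportional to Bob's *squared error*, with essentially the same constant. Comparing the two gives the factor $1/\alpha$ for squared loss. A constant number of rounds of partition refinement then gives the factor $c^*(\alpha)$ for classification error.

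For the oracle, we hide a noisy copy $h$ of a random function $f$ at a secret location. By hypercontractivity, a high-entropy query made by an algorithm holding $f$ is unlikely to become easy because of $h$. Low-entropy queries can be rejected in advance. The difficulty is that rejecting them changes the distribution of the later, adaptive queries. We resolve this circularity with Brouwer's fixed-point theorem.

### 1.3 Related work

Agnostic learning of circuits with error $\mathsf{opt}+\epsilon$ follows if NP is easy on average [13, 9]. Goldberg and Kabanets [8] obtain it from average-case algorithms for time-bounded Kolmogorov complexity. These learners need only random examples and handle samplable distributions. However, their hypotheses let one certify that a string is almost incompressible. Ours concerns circuit size, at an arbitrarily small constant fraction of the maximum.

Karchmer [15] obtains agnostic learners with nontrivial savings from natural proofs that are already highly tolerant. The implication from learning to natural properties appears in [22]; see [10] for further connections between learning and meta-complexity.

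Several of our tools are borrowed. The rate $4\tau(1-\tau)$ comes from the work of Ahlswede and Csiszár [1] and of Guruswami and Radhakrishnan [11] on common randomness, and Lemma 14 is a list version of the hypercontractive argument in [11]. Our extractor resembles a fuzzy extractor [5], except that the distinguisher never sees the hint. Modular reduction is a standard way to cancel interference in coding theory [6]. The channel simulation and its analysis follow Li and El Gamal [17] and Li and Anantharam [16]. The descent in Section 3 follows [25, 7], and the refinement in Section 4 is a form of boosting by branching programs [19, 14]. Treating likely queries separately is familiar from black-box separations [2].

**Remainder of the paper**

Section 2 fixes notation. Section 3 gives the regression algorithm. Section 4 completes the proof of Theorem 1 and derives Theorem 2. Section 5 proves Theorem 3, and Section 6 lists open questions. Three lemmas are proved in the appendix.

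## 2 Preliminaries

Boolean functions take values in $\{-1,1\}$. Expectations over inputs are uniform. We write $\mathrm{dist}(f,h)=\Pr[f\neq h]$ and $\langle f,g\rangle=\mathbb E[fg]$. The logarithm $\log$ is binary.

Circuits may use all gates of fan-in two, each of size $1$. An oracle gate has size equal to its fan-in. By Lupanov's theorem [18], every function of $\ell$ bits has a circuit of size $(1+o(1))2^\ell/\ell$.

▶ **Lemma 5** (NW designs [20]). *For every $N$ and every power of two $J\le2^N$, there are sets $D_1,\dots,D_J\subseteq[O(N^2)]$ of size $N$, with pairwise intersections of size at most $\log J$, such that $z|_{D_j}$ is computable from $j$ and $z$ in time $\mathsf{poly}(N)$.*

### 2.1 Learning algorithms

A learner is given $n$, a size bound $s\ge n$, an accuracy $\epsilon$, and oracle access to an arbitrary $f\colon\{0,1\}^n\to\{-1,1\}$. It runs in randomized time $\mathsf{poly}(s,1/\epsilon)$ and must succeed with probability $2/3$. Repetition and testing make the failure probability exponentially small.

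An *agnostic learner with weakness $c$* outputs a circuit at distance at most $c\cdot\mathsf{opt}+\epsilon$ from $f$. Here $\mathsf{opt}$ is the least distance from $f$ to a circuit of size $s$.

A *predictor* is a circuit computing a function $g\colon\{0,1\}^n\to[-1,1]$ in binary fixed-point notation. Its loss is $\mathrm{loss}(g)=\mathbb E[(f-g)^2]$. A *regression algorithm with ratio $K$* outputs a predictor $g$ such that $\mathrm{loss}(g)\le K\cdot\mathrm{loss}(h)+\epsilon$ for every predictor $h$ of size $s$.

### 2.2 Natural properties

▶ **Definition 6.** A *BPP-natural property with $\tau$-tolerant $u$-usefulness* is a randomized algorithm that takes the truth table of an $n$-variate function, runs in time $2^{O(n)}$, and satisfies the following for all large $n$.

**Largeness:** At least half of all functions are accepted with probability at least $2/3$.

**Usefulness:** Every function within distance $\tau$ of a circuit of size at most $u(n)$ is accepted with probability at most $1/3$.

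The property is *P-natural* if the algorithm is deterministic. When no tolerance is mentioned, $\tau=0$. In a relativized world, all algorithms and circuits have access to the oracle.

## 3 Regression from natural properties

### 3.1 An extractor with short hints

The following lemma, proved in Appendix A, takes the place of hardness amplification. Its point is that the hint rate $\sigma$ approaches the ratio of squared error to variance, with no constant-factor loss.

▶ **Lemma 7** (Extractor). *Fix constants $a,b>0$, $0<\zeta<1$ and $\sigma>a/((1-\zeta)b)$. There are polynomial-time algorithms $\mathrm{Ext}$ and $\mathrm{Rec}$ such that, for all large $r$, some $t=\Theta(r)$, and a uniform seed $e$ of length $O(r)$, the map $\mathrm{Ext}_e\colon\mathbb Z^t\to\{0,1\}^r$ has the following properties.*

1. *(Recovery.) Let $S,\hat S\in\mathbb Z^t$ satisfy $\sum_i(S_i-\hat S_i)^2\le at$. With probability $1-2^{-\Omega(r)}$ over $e$, there is a hint $w\in\{0,1\}^{\lfloor\sigma r\rfloor}$ with $\mathrm{Rec}_e(\hat S,w)=\mathrm{Ext}_e(S)$.*
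2. *(Extraction.) Let $S_1,\dots,S_t$ be independent, each a sum of independent $\pm1$ variables. Suppose that at least $(1-\zeta)t$ of the $S_i$ have variance at least $b$. Then the statistical distance of $\mathrm{Ext}_e(S)$ from uniform is $2^{-\Omega(r)}$ on average over $e$.*

### 3.2 The algorithm

**Preconditions.** Let $R$ be a natural property useful against size $\alpha2^n/n$, with its error probability reduced to $0.01$. Fix constants $K>K'>1/\alpha$. For now, suppose that we know $\beta\in(0,1]$ such that some predictor $h$ of size $s$ has loss at most $\beta$. We will find a predictor of loss at most $K\beta$.

Choose a small constant $\zeta>0$, and then a large constant $B$, so that $\zeta^3(B-1)\ge2$ and the numbers

$$a=(\sqrt B+2)^2,\qquad b=(1-\zeta)K'(B-1)$$

satisfy $a/((1-\zeta)b)<\alpha$. Fix $\sigma$ strictly between these last two quantities, and apply Lemma 7.

Let $k=\lfloor B/\beta\rfloor$, so that $B-1\le k\beta\le B$. Let $r=\Theta((sk)^5)$ be a power of two that exceeds a sufficiently large constant.

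**Amplification.** A *block* consists of $t$ *groups*, each containing $k$ points of $\{0,1\}^n$. Given a label $\pm1$ for each point, let $S_i$ be the sum of the labels in the $i$th group. The output of the block is $\mathrm{Ext}_e(S_1,\dots,S_t)$.

**Function generator.** Let $J=r^C$, for a large integer constant $C$ chosen below, and take the design of Lemma 5 with $N=tkn$. For a uniform seed $z$, parse $z|_{D_j}$ as the $j$th block. Within one block, the points are independent and uniform. Altogether there are $M=Jtk$ points $x_1,\dots,x_M$.

Given labels for all the points, concatenate the outputs of the $J$ blocks, using the same seed $e$ in each. The result is a truth table of length $L=Jr$.

For $g\colon\{0,1\}^n\to[-1,1]$, let $P(g)$ be the probability that $R$ accepts this table when $z$ and $e$ are uniform and the labels are drawn independently with means $g(x_1),\dots,g(x_M)$. For $g=f$, the labels are simply the values of $f$.

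**Applying the natural property.** We show that $R$ rejects the true labels, but accepts labels drawn from any predictor with large variance.

▶ **Lemma 8.** *We have $P(f)\le0.02$. If $\mathbb E[1-g^2]\ge K'\beta$, then $P(g)\ge0.48$.*

**Proof.** First consider the true labels. Estimate the sum $S_i$ of a group by

$$\hat S_i=\Big\lfloor\sum_{x\text{ in the group}}h(x)\Big\rceil+\big\lfloor k\,\mathbb E[f-h]\big\rceil,$$

where $\lfloor\cdot\rceil$ rounds to a nearest integer. Without rounding, the error would have mean zero and variance at most $k\beta\le B$. Rounding changes it by at most $1$. Hence $\mathbb E(S_i-\hat S_i)^2\le(\sqrt B+1)^2<a-1$.

Within a block, these squared errors are independent and bounded by $O(k^2)$. By Hoeffding's inequality, their sum exceeds $at$ with probability $\exp(-\Omega(t/k^4))\le\exp(-\Omega(r^{1/5}))$. By Lemma 7(1) and a union bound, with probability $1-o(1)$ every block $j$ has a valid hint $w_j$.

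In that event, the following circuit computes the table. It has $z$, $e$ and $\lfloor k\,\mathbb E[f-h]\rceil$ built in. Given a position in block $j$, it finds the points of the block, uses $h$ to compute $\hat S$, looks up $w_j$, runs $\mathrm{Rec}_e$, and selects the required bit.

Each bit of $w_j$ is a function of the $\log J$ bits of $j$, so Lupanov's theorem bounds the cost of the lookup. Everything else has size $r^{O(1)}$, with an exponent independent of $C$. The total size is at most

$$(1+o(1))\,\sigma r\,\frac{J}{\log J}+r^{O(1)}=(1+o(1))\,\sigma\,\frac{C+1}{C}\cdot\frac L{\log L}+r^{O(1)}.$$

Since $\sigma<\alpha$, we can choose $C$ so that this is less than $\alpha L/\log L$. Thus $P(f)\le0.01+o(1)$.

Now draw the labels from $g$. Given $z$, the sum of a group has variance $v=\sum_x(1-g(x)^2)$. Over the choice of $z$, we have $\mathbb Ev\ge K'(B-1)$ and $\mathrm{Var}(v)\le\mathbb Ev$. Chebyshev's inequality gives

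$$\Pr[v<b]\le\Pr[v<(1-\zeta)\mathbb Ev]\le\frac1{\zeta^2(B-1)}\le\frac\zeta2.$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every block has at least $(1-\zeta)t$ groups with $v\ge b$. Fix such a $z$. For each $e$, the outputs of the blocks are independent. By Lemma 7(2), the distance of the whole table from uniform is at most $J\cdot2^{-\Omega(r)}=o(1)$ on average over $e$. Thus $P(g)\ge0.495-o(1)$. ◀

**Converting to a descent direction.** Let $g$ be a predictor with $\mathrm{loss}(g)>K\beta$. We find a function $d\colon\{0,1\}^n\to[-1,1]$ that is correlated with $f-g$.

Suppose first that $\mathbb E[1-g^2]<K'\beta$. The identity

$$\mathrm{loss}(g)=\mathbb E[1-g^2]+2\langle f-g,-g\rangle$$

shows that $d=-g$ satisfies $\langle f-g,d\rangle\ge(K-K')\beta/2$.

Otherwise, Lemma 8 gives $P(g)-P(f)\ge1/3$, and we use a hybrid argument. Generate the $j$th label drawn from $g$ by comparing $g(x_j)$ with an independent uniform threshold in $[-1,1)$, of the same precision as $g$. Let $P_i$ be the acceptance probability when the first $i$ labels come from $f$ and the rest from $g$.

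Pick $i\in[M]$ at random. Fix at random the seed $e$, the thresholds, the coins of $R$, and all bits of $z$ except the $n$ bits that form $x_i$. For $x_i=x$, let $R^{\pm}(x)\in\{0,1\}$ be the decision of $R$ when the earlier labels come from $f$, the $i$th label is $\pm1$, and the later labels come from $g$. Put $d=R^--R^+$.

For a given $i$, the expectation of $\langle f-g,d\rangle$ is $2(P_{i-1}-P_i)$. Averaged over $i$, this is at least $2/(3M)$. Since $\langle f-g,d\rangle\le2$, we get

$$\Pr\Big[\langle f-g,d\rangle\ge\frac1{3M}\Big]\ge\frac1{6M}.$$

By the design property, each point other than $x_i$ depends on at most $\log J$ bits of $x$. So all the other labels can be tabulated with at most $MJ$ queries to $f$ and evaluations of $g$. This gives a circuit for $d$ of size $\mathsf{poly}(r)$, regardless of the size of $g$.

**Descent.** Let $\xi$ be the largest power of two that is at most $\min\{1/(3M),(K-K')\beta/2\}$. If $\langle f-g,d\rangle\ge\xi$, then replacing $g$ by $g+\xi d$, clipped to $[-1,1]$, lowers the loss by at least $\xi^2$.

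Start with $g=0$. In each round, try $d=-g$ and polynomially many independent samples of the function $d$ above. Estimate the current loss and the loss of each update to within $\xi^2/8$. If some estimated improvement is at least $\xi^2/2$, make that update. Otherwise, stop.

With high probability, each update lowers the true loss by at least $\xi^2/4$, and the algorithm stops only when $\mathrm{loss}(g)\le K\beta$. So we may cap the number of updates at $4/\xi^2$. Each update adds $O(\log(1/\xi))$ bits of precision and polynomially many gates. The running time is therefore $\mathsf{poly}(s,1/\beta)$.

Finally, since $\beta$ is unknown, we try all multiples of $1/\lceil2K/\epsilon\rceil$ in $(0,1]$. By sampling, we select a result whose loss is within $\epsilon/2$ of the best. This proves the first part of Theorem 1.

▶ **Theorem 9** (Regression). *A BPP-natural property useful against size $\alpha2^n/n$ yields a polynomial-time regression algorithm with any constant ratio $K>1/\alpha$.*

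## 4 Agnostic learning and tolerance from regression

### 4.1 From squared loss to classification error

Rounding a single predictor does not give the weakness $c^*(\alpha)$. Instead, we apply regression inside the cells of a partition. The next lemma shows that we make progress in every cell where $h$ is much better than the best constant.

▶ **Lemma 10.** *Let $f,h$ be Boolean random variables, and let $\mu\le1/2$ be the probability of the less likely value of $f$. If $\Pr[f\ne h]\le2\delta\mu$ with $\delta\le1/2$, then*
$$\mathbb E\,\mathrm{Var}(f\mid h)\le4\delta(1-\delta)\,\mathrm{Var}(f).$$

**Proof.** Rescale so that $f,h\in\{0,1\}$ and $\mathbb Ef=\mu$. Put $v=\mu(1-\mu)$ and $\Delta=f-h$. Then $\mathrm{Var}(\Delta)\le2\delta\mu\le4\delta v$. Since $|f-\mu|\le1-\mu$, we also have $\mathrm{Cov}(f,\Delta)\le2\delta v$. Therefore

$$\begin{aligned}\mathbb E\,\mathrm{Var}(f\mid h)&\le\mathrm{Var}\big(f-(1-2\delta)h\big)=\mathrm{Var}\big(2\delta f+(1-2\delta)\Delta\big)\\&\le\big(4\delta^2+8\delta^2(1-2\delta)+4\delta(1-2\delta)^2\big)v=4\delta(1-\delta)v.\qquad◀\end{aligned}$$

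**Preconditions.** Let $c>c^*(\alpha)$. Choose $0<\delta<\tau^*(\alpha)$ with $1/(2\delta)<c$. Then choose $K>1/\alpha$ such that $\theta:=4\delta(1-\delta)K<1$. Let $h$ be a circuit of size $s$ with $\mathrm{dist}(f,h)=\mathsf{opt}$, and put $\epsilon_1=(1-\theta)\epsilon/2$.

We maintain a partition $\mathcal P$ of $\{0,1\}^n$, given by a circuit that names the cell of each input. For a cell $Z$, define

$$V(Z)=\Pr[Z]\cdot\mathrm{Var}(f\mid Z),\qquad V_h(Z)=\Pr[Z]\cdot\mathbb E\big[\mathrm{Var}(f\mid h,Z)\bigm|Z\big].$$

The sum $V(\mathcal P)=\sum_ZV(Z)$ is the least loss of a function that is constant on each cell.

**Refining a partition.** For each cell $Z$, let $f_Z$ equal $f$ on $Z$ and $1$ elsewhere. Consider the function that equals $\mathbb E[f\mid h,Z]$ on $Z$ and $1$ elsewhere. Its loss with respect to $f_Z$ is $V_h(Z)$. Once its two values on $Z$ are rounded to $O(\log(|\mathcal P|/\epsilon_1))$ bits, it is a predictor built from $h$ and the circuit for $\mathcal P$.

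So Theorem 9, applied to $f_Z$, finds a predictor $g_Z$ of loss at most $KV_h(Z)+\epsilon_1/(2|\mathcal P|)$. Split $Z$ according to the value of $g_Z$, rounded to a grid in $[-1,1]$ of spacing at most $\epsilon_1/8$. This rounding adds at most $\Pr[Z]\epsilon_1/2$ to the loss on $Z$. Splitting a cell never increases its contribution to $V$, so the new partition $\mathcal P'$ satisfies

$$V(\mathcal P')\le\sum_{Z\in\mathcal P}\min\{V(Z),\,KV_h(Z)\}+\epsilon_1.\tag{1}$$

**Bounding the number of rounds.** Start from the partition $\mathcal P_0$ with one cell, and refine repeatedly to get $\mathcal P_1,\dots,\mathcal P_{T+1}$. Since $\mathrm{loss}(h)=4\,\mathsf{opt}$, inequality (1) gives $V(\mathcal P_1)\le4K\,\mathsf{opt}+\epsilon_1$.

Let $\mu_Z$ be the probability, within $Z$, of the less likely value of $f$. Call $Z$ *improvable* if $\Pr[f\ne h\mid Z]\le2\delta\mu_Z$. Let $I_i$ be the sum of $V(Z)$ over the improvable cells of $\mathcal P_i$. By Lemma 10 and (1),

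$$V(\mathcal P_{i+1})\le V(\mathcal P_i)-(1-\theta)I_i+\epsilon_1.$$

Summing over $i=1,\dots,T$ shows that some $i$ has $(1-\theta)I_i\le4K\,\mathsf{opt}/T+2\epsilon_1$.

Label each cell of this $\mathcal P_i$ by the majority value of $f$. The cells that are not improvable contribute error at most $\mathsf{opt}/(2\delta)$ in total. The improvable cells contribute at most $I_i/2$, because $\mathrm{Var}(f\mid Z)=4\mu_Z(1-\mu_Z)\ge2\mu_Z$. So the error is at most

$$\Big(\frac1{2\delta}+\frac{2K}{(1-\theta)T}\Big)\mathsf{opt}+\frac\epsilon2.$$

For a large enough constant $T$, this is at most $c\cdot\mathsf{opt}+\epsilon/2$. The best labeling of the finer partition $\mathcal P_{T+1}$ is at least as good. Empirical majorities over $\mathsf{poly}(|\mathcal P_{T+1}|/\epsilon)$ random points find a labeling within $\epsilon/2$ of the best.

Each round increases the size of the partition circuit polynomially, and multiplies the number of cells by $O(1/\epsilon)$. Since $T$ is constant, the total time is polynomial. This completes the proof of Theorem 1.

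### 4.2 From learning to tolerance

▶ **Lemma 11.** *Let $\tau<1/2$. Suppose that circuits have a polynomial-time agnostic learner with weakness $c$, where $c\tau<1/2$, or a polynomial-time regression algorithm with ratio $K$, where $4\tau(1-\tau)K<1$. Then there is a BPP-natural property with $\tau$-tolerant $2^{\Omega(n)}$-usefulness.*

**Proof.** By increasing $\tau$ slightly, we may assume that it is a dyadic rational. Given the truth table of $f$, run the algorithm with a small constant $\epsilon$ and with $s=2^{\eta n}$. Choose the constant $\eta>0$ so that it takes at most $2^{n/2}$ steps. Reject if its output $g$ satisfies $\langle f,g\rangle\ge\epsilon$.

There are at most $2^{O(2^{n/2})}$ possible outputs. By Hoeffding's inequality and a union bound, almost all functions $f$ are never rejected.

Now let $f$ be $\tau$-close to a circuit $h$ of size $s/2$. A learner returns $g$ with $\langle f,g\rangle\ge1-2c\tau-2\epsilon$. For regression, note that the predictor $(1-2\tau)h$ has loss at most $4\tau(1-\tau)$. So the output satisfies $2\langle f,g\rangle\ge1-\mathrm{loss}(g)\ge1-4\tau(1-\tau)K-\epsilon$. In both cases, $f$ is rejected with probability at least $2/3$ if $\epsilon$ is small enough. ◀

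Theorem 2 follows from Theorem 1 and Lemma 11. Every argument so far uses $R$ and $h$ only as subroutines, and so holds relative to any oracle.

## 5 Hardness of improving the constants

By Lemma 11, the second part of Theorem 3 follows from the first. To prove the first part, we need three lemmas. Lemmas 12 and 14 are proved in Appendix B.

▶ **Lemma 12** (Counting). *Relative to any oracle, circuits with $\ell$ inputs and size at most $S\ge\ell$ compute at most $2^{S\log S+O(S)}$ functions.*

Call $(f,h)$ a *$\delta$-noisy pair* if $f$ is a uniform string and $h$ is obtained by flipping each bit of $f$ independently with probability $\delta$.

▶ **Lemma 13** (Two-function hypercontractivity; see [21, Section 10.1]). *Let $(f,h)$ be a $\delta$-noisy pair, $0<\delta<1/2$, and let $p,q>1$ satisfy $(p-1)(q-1)=(1-2\delta)^2$. Then $\mathbb E[F(f)G(h)]\le\|F\|_p\|G\|_q$ for all real functions $F,G$.*

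▶ **Lemma 14** (Agreement bound). *Let $0<\delta<1/2$ and $0<\alpha_1<4\delta(1-\delta)$. There is $\eta>0$ for which the following holds, for every $L$ and every $\delta$-noisy pair $(f,h)$ of any length. Let $\mathcal A\subseteq\{0,1\}^L$ depend on $f$ and on randomness independent of $(f,h)$. Let $\mathcal B\subseteq\{0,1\}^L$ depend only on $h$. If*

$$\Pr[y\in\mathcal A]\le2^{-(1-\eta)L}\ \text{ for all }y,\qquad\text{and}\qquad|\mathcal B|\le2^{\alpha_1L}\ \text{ always},$$

*then $\Pr[\mathcal A\cap\mathcal B\ne\emptyset]\le2^{-\eta L}$.*

**The form of the oracle.** We may assume that $u(\ell)<2^\ell$ for all $\ell$. For an oracle $O$ and $L=2^\ell$, let $E_L(O)$ be the set of truth tables of $\ell$-input $O$-oracle circuits of size at most $u(\ell)$. This set depends only on the part of $O$ below length $L$. By Lemma 12, $|E_L(O)|\le2^{(\alpha+o(1))L}$, uniformly in $O$.

We choose $O$ freely at lengths that are not powers of two. At each power of two $L$, we choose a set $X_L$ of at most $2^L/4$ strings, and define recursively

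$$O\cap\{0,1\}^L=\{0,1\}^L\setminus\big(E_L(O)\cup X_L\big).$$

Whatever choices we make, membership in $O$ is a $\mathsf P^O$-natural property useful against size $u$. All sets that we do not choose explicitly are empty.

**A stage.** Enumerate all pairs $(A,\tau)$, each infinitely often. Here $A$ is a randomized oracle algorithm clocked to run in time $T=2^{Cn}$ for some integer $C\geq1$, and $\tau>\tau^*(\alpha)$ is rational. The stage for $(A,\tau)$ makes $A$ violate largeness or $\tau$-tolerant usefulness at some new input length $n$. It then freezes the oracle up to length $T$.

Fix $\delta$ with $\tau^*(\alpha)<\delta<\min\{\tau,1/2\}$, and fix $\alpha_1$ with $\alpha<\alpha_1<4\delta(1-\delta)$. Take $\eta$ from Lemma 14. Let $n$ be sufficiently large, and larger than every frozen length. Call a power of two $L$ *active* if $n^2+n<L\le T$, and put $\theta_L=2^{-(1-\eta)L}$. For a choice $X$ of the sets $X_L$ at the active lengths, write $O_X$ for the resulting oracle.

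**Rejecting the likely queries.** We choose $X$ at random, in order of increasing length. A *strategy* $\pi$ gives a number $\pi(\mathcal H,y)\in[0,1]$ for every active $L$, every $y\in\{0,1\}^L$, and every history $\mathcal H$ of choices at the smaller active lengths. Given $\mathcal H$, each $y$ is put into $X_L$ independently with probability $\pi(\mathcal H,y)$.

Let $a_\pi(\mathcal H,y)$ be the probability that $A^{O_X}(f)$ queries $y$. Here $X$ starts with $\mathcal H$ and continues according to $\pi$, the function $f$ is a uniformly random $n$-variate function, and the coins of $A$ are random. This probability is a polynomial in the entries of $\pi$. Hence the map

$$\pi(\mathcal H,y)\ \longmapsto\ \pi(\mathcal H,y)+a_\pi(\mathcal H,y)-\theta_{|y|},\quad\text{clipped to }[0,1],$$

is a continuous map from a finite-dimensional cube to itself. By Brouwer's theorem, it has a fixed point $\pi$. At the fixed point,

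$$a_\pi(\mathcal H,y)>\theta_{|y|}\implies\pi(\mathcal H,y)=1,\qquad a_\pi(\mathcal H,y)<\theta_{|y|}\implies\pi(\mathcal H,y)=0.\tag{2}$$

Draw $X$ from this strategy. Since $\sum_ya_\pi(\mathcal H,y)\le T$ and $L>n^2$, the second implication gives $|X_L|\le T/\theta_L\le2^L/8$ for every possible outcome.

If $A^{O_X}$ violates largeness at length $n$ for some possible outcome $X$, we adopt $O_X$ and end the stage. So assume that largeness holds for every possible outcome.

**Planting a circuit.** Independently of $X$, choose a $\delta$-noisy pair $(f,h)$ of $n$-variate functions and a uniform key $\kappa\in\{0,1\}^{n^2}$. Define an oracle $O'$ by two changes to the choices that define $O_X$.

- At length $n^2+n$, which is not a power of two, include the strings $\kappa x$ with $h(x)=1$.
- At each active length $L$, replace $X_L$ by $X_L\cup E_L(O_X)$. This set has at most $2^L/4$ elements.

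Relative to $O'$, the function $h$ has a circuit of size at most $2n^2$. At an active length $L$, the oracle $O'$ equals $O_X$ with the strings of $E_L(O')$ removed.

**The algorithm does not notice.** Run $A^{O_X}(f)$ and $A^{O'}(f)$ with the same coins. The runs can differ only if the first one makes one of two kinds of query:

1. a string $\kappa x$ of length $n^2+n$, or
2. a string in $O_X\cap E_L(O')$, for some active $L$.

The first run is independent of $\kappa$, so the first event has probability at most $T2^{-n^2}$.

For the second event, fix $L$, and condition on $\kappa$ and on the history $\mathcal H$ below $L$. The part of $O'$ below length $L$ now depends only on $h$. So does the set $\mathcal B=E_L(O')$, which has at most $2^{\alpha_1L}$ elements.

Let $\mathcal A$ be the set of queries $y$ of length $L$ made by the first run that satisfy $a_\pi(\mathcal H,y)\le\theta_L$. This set depends only on $f$, the coins of $A$, and the rest of $X$. The last two are independent of $(f,h)$. By definition, $\Pr[y\in\mathcal A]\le\theta_L$ for every $y$. A query of length $L$ that belongs to $O_X$ lies outside $X_L$, so by (2) it belongs to $\mathcal A$. Lemma 14 therefore bounds the probability of the second event at length $L$ by $2^{-\eta L}$.

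Summing over the active lengths, the two runs differ with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ over $(X,f,h,\kappa)$, their acceptance probabilities differ by less than $1/3$. With probability $1-o(1)$, we also have $\mathrm{dist}(f,h)\le\tau$. By largeness, with probability at least $1/2$ the function $f$ is one that $A^{O_X}$ accepts with probability at least $2/3$.

Fix an outcome where all three events hold, and adopt $O'$. Then $A^{O'}$ accepts $f$ with probability greater than $1/3$, although $f$ is $\tau$-close to a circuit of size at most $2n^2$. So usefulness fails at length $n$.

Later stages change nothing that $A$ can query at this input length. Hence every pair $(A,\tau)$ fails at infinitely many lengths, which proves Theorem 3.

## 6 Open questions

What is the best weakness obtainable from a property that has both usefulness $\alpha2^n/n$ and tolerance $\tau>0$? In the corresponding communication problem, Bob may get a $\tau$ fraction of Alice's bits wrong.

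The exponent in our running time depends on $c$. Can the running time be made polynomial in $1/(c-c^*(\alpha))$ as well?

Finally, can a non-relativizing argument give a uniform learner with constant weakness from usefulness $2^{\Omega(n)}$ alone?

## A The extractor

Here we prove Lemma 7. Entropy, divergence and code lengths are measured in nats.

We use the leftover hash lemma [12] in the following form. Suppose that, except with probability $\epsilon$, a random string $Y$ takes a value of probability at most $2^{-r-\Delta}$. Then the distance from uniform of a random 2-universal hash of $Y$ to $r$ bits is at most $\epsilon+2^{-\Delta/2}$, on average over the hash function.

**A noisy channel.** Fix a small $\gamma>0$ and a large integer $Q$, and put $\lambda=2\pi/Q$. For a complex number $\phi$ with $|\phi|\le1$, define a distribution on $\{0,1,2,3\}$ by

$$W_\phi(y)=\tfrac14\big(1+\gamma\,\mathrm{Re}(\mathrm i^y\phi)\big).$$

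Then $\sum_y(W_\phi(y)-W_{\phi'}(y))^2=\gamma^2|\phi-\phi'|^2/8$. By Taylor's theorem, $p\ln(p/p')-p+p'=(p-p')^2/(2p'')$ for some $p''$ between $p$ and $p'$. All our probabilities lie between $(1-\gamma)/4$ and $(1+\gamma)/4$, so

$$\frac{\gamma^2|\phi-\phi'|^2}{4(1+\gamma)}\le D(W_\phi\|W_{\phi'})\le\frac{\gamma^2|\phi-\phi'|^2}{4(1-\gamma)}.\tag{3}$$

On an integer input $v$, the channel outputs a sample from $W[v]:=W_{\exp(\mathrm i\lambda v)}$. This distribution depends only on $v\bmod Q$.

Under the hypothesis of the recovery property, (3) gives

$$\sum_iD\big(W[S_i]\,\big\|\,W[\hat S_i]\big)\le a_1t,\qquad\text{where } a_1=\frac{\gamma^2\lambda^2a}{4(1-\gamma)}.\tag{4}$$

Next, let $S_i$ be a sum of independent signs with means $g_j$, and let $\bar\phi=\mathbb E\exp(\mathrm i\lambda S_i)$. Then

$$|\bar\phi|^2=\prod_j\big(1-(1-g_j^2)\sin^2\lambda\big)\le\exp\big(-\mathrm{Var}(S_i)\sin^2\lambda\big).$$

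Since $W_\phi$ is affine in $\phi$, the channel output $Y_i$ has distribution $W_{\bar\phi}$. By (3),

$$I(S_i;Y_i)=\mathbb E\,D\big(W[S_i]\,\big\|\,W_{\bar\phi}\big)\ge\frac{\gamma^2(1-|\bar\phi|^2)}{4(1+\gamma)}.$$

So, under the hypothesis of the extraction property,

$$\sum_iI(S_i;Y_i)\ge b_1t,\qquad\text{where } b_1=\frac{(1-\zeta)\gamma^2\big(1-\exp(-b\sin^2\lambda)\big)}{4(1+\gamma)}.\tag{5}$$

As $\gamma,\lambda\to0$, the ratio $a_1/b_1$ tends to $a/((1-\zeta)b)<\sigma$. Fix $\gamma$, $Q$ and a constant $\nu>0$ such that

$$a_1+3\nu<\sigma(b_1-4\nu).\tag{6}$$

**Simulating the channel.** Let $m$ be a large constant. For $v\in\mathbb Z_Q^m$, let $P_v=W[v_1]\times\dots\times W[v_m]$. Assign to each $y\in\{0,1,2,3\}^m$ an independent exponential random variable $T_y$ of mean $1$. The *list of $v$* orders the strings $y$ by increasing $T_y/P_v(y)$. Let $\Lambda$ be the table of all $Q^m$ lists, and let $\Lambda(v)$ be the first entry in the list of $v$.

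By standard properties of exponential variables, $\Lambda(v)$ has distribution $P_v$. It is independent of the minimum $T_*=\min_yT_y/P_v(y)$, which has mean $1$. Given $\Lambda(v)=y$ and $T_*$, each other $T_{y'}$ equals $T_*P_v(y')$ plus an exponential variable of mean $1$.

Under this conditioning, $y'$ precedes $y$ in the list of another vector $\hat v$ with probability at most $P_{\hat v}(y')\,T_*\,P_v(y)/P_{\hat v}(y)$. Let $\mathrm{pos}$ be the position of $\Lambda(v)$ in the list of $\hat v$. Summing over $y'$ and averaging over $T_*$ gives

$$\mathbb E[\mathrm{pos}\mid\Lambda(v)=y]\le1+P_v(y)/P_{\hat v}(y).$$

Two applications of Jensen's inequality now give

$$\mathbb E\ln\mathrm{pos}\le D(P_v\|P_{\hat v})+\mathbb E_{y\sim P_v}\ln\Big(1+\frac{P_{\hat v}(y)}{P_v(y)}\Big)\le D(P_v\|P_{\hat v})+\ln2.$$

Since $\mathrm{pos}\le4^m$, it has a prefix-free encoding of length $\ln\mathrm{pos}+O(\log m)$. So for large $m$, and all $v,\hat v$,

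$$\mathbb E_\Lambda[\text{code length}]\le\sum_{i\le m}D\big(W[v_i]\,\big\|\,W[\hat v_i]\big)+\nu m.\tag{7}$$

On the other hand, let $S$ have $m$ independent coordinates and be independent of $\Lambda$. Put $Y=\Lambda(S\bmod Q)$. The pairs $(S_i,Y_i)$ are independent uses of the channel, and $Y$ is determined by $S$ and $\Lambda$. Hence

$$H(Y\mid\Lambda)=I(S;Y\mid\Lambda)=I(S;Y,\Lambda)\ge I(S;Y)=\sum_{i\le m}I(S_i;Y_i).\tag{8}$$

The table $\Lambda$ takes finitely many values. The left sides of (7) and (8) are expectations over $\Lambda$ of quantities bounded by $O(m)$. We may therefore replace the distribution of $\Lambda$ by one that is sampled with a constant number of random bits, at a cost of at most $\nu m$ in each inequality. This cost is uniform over $v$, $\hat v$ and the distribution of $S$.

**The construction.** Let $t$ be the least multiple of $m$ with $(b_1-4\nu)t\ge r\ln2$. Divide the $t$ coordinates into chunks of size $m$. The seed $e$ specifies an independent table for each chunk, and a random Toeplitz hash function from $2t$ bits to $r$ bits.

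The algorithm $\mathrm{Ext}_e$ reduces each chunk modulo $Q$, replaces it by the first entry of its list, and hashes the concatenation $Y$ of these entries. The hint encodes the position of each entry in the list of the corresponding chunk of $\hat S$. From $\hat S$ and the hint, $\mathrm{Rec}_e$ recovers $Y$ and hashes it.

**Recovery.** By (4) and (7), the expected length of the hint is at most $(a_1+2\nu)t$. The contributions of the chunks are independent and bounded. By Hoeffding's inequality, the length is at most $(a_1+3\nu)t$ except with probability $2^{-\Omega(t)}$. By (6), this is at most $\lfloor\sigma r\rfloor$ bits for large $r$, and we pad the hint to that length.

**Extraction.** The quantity $-\ln\Pr[Y\mid\text{tables}]$ is a sum of independent terms, one for each chunk. By (5) and (8), its expectation is at least $(b_1-\nu)t$.

Truncate each term at a large constant $U$. This lowers its expectation by at most $4^mU\exp(-U)\le\nu m$. By Hoeffding's inequality, except with probability $2^{-\Omega(t)}$ over $S$ and the tables,

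$$-\ln\Pr[Y\mid\text{tables}]\ge(b_1-3\nu)t\ge r\ln2+\nu t.$$

Apply the leftover hash lemma for each choice of the tables, and average. The expected distance of $\mathrm{Ext}_e(S)$ from uniform is $2^{-\Omega(r)}$. ◀

## B Lemmas for the oracle construction

**Proof of Lemma 12.** We follow Shannon's argument [24]. It suffices to count circuits in which no two gates compute the same function. A circuit of size at most $S$ with $G\le S$ gates has at most $S+G$ wires. With the gates numbered, there are $2^{O(S)}$ choices for their types, their fan-ins and the output. There are at most $(G+\ell)^{S+G}$ choices for the sources of the wires.

The $G!$ numberings of a circuit give distinct descriptions. Also, $(G+\ell)^G/G!\le\exp(G+\ell)=2^{O(S)}$. Summing over $G$, there are at most $2^{O(S)}(2S)^S$ functions. ◀

**Proof of Lemma 14.** Choose $p>1$ with $\alpha_1p<4\delta(1-\delta)$, and define $q$ by $(p-1)(q-1)=(1-2\delta)^2$. Then

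$$1-\frac1p-\frac1q=-\frac{4\delta(1-\delta)}{pq}.$$

Let $F_y(f)=\Pr[y\in\mathcal A\mid f]$, and let $G_y(h)$ be the indicator of $y\in\mathcal B$. Both take values in $[0,1]$, and $\sum_y\mathbb EG_y\le2^{\alpha_1L}$. By Lemma 13 and Hölder's inequality,

$$\begin{aligned}\Pr[\mathcal A\cap\mathcal B\ne\emptyset]&\le\sum_y\mathbb E[F_y(f)G_y(h)]\le\sum_y(\mathbb EF_y)^{1/p}(\mathbb EG_y)^{1/q}\\&\le2^{-(1-\eta)L/p}\cdot2^{(1-1/q)L}\cdot2^{\alpha_1L/q}.\end{aligned}$$

The exponent equals

$$\Big(\frac\eta p-\frac{4\delta(1-\delta)-\alpha_1p}{pq}\Big)L,$$

which is at most $-\eta L$ for sufficiently small $\eta>0$. ◀
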